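# From Global Directions to Local Moves: Exact Hit-and-Run for Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-and-Run on the symmetric group $S_n$ draws a uniform permutation $\rho$ and resamples the state $\sigma$ from the target restricted to the orbit $\{\sigma\rho^k\}$. This orbit is superpolynomially long, and the discrete No-Underrun Sampler of Bou-Rabee and Wang explores only a window of it. We show that for every additive energy, and almost every $\rho$, the whole orbit can be sampled exactly in $O(n^2)$ operations. For bounded nondegenerate costs we determine the relaxation time of the resulting chain up to powers of $\log n$. It is $n\min_{q=p^a}n^{1/q}\|H\|_p^{-q}$, a minimum over prime powers involving the Schatten norms of an explicit matrix. For the $L^1$ and Hamming Mallows models, a second matrix gives the mixing time to the same precision. The mixing time is $n\exp(\Theta(\sqrt{\log n}))$, and for the $L^1$ model the coefficient of $\sqrt{\log n}$ does not converge. With a window of bounded length, the same directions need exponentially many steps.

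## 1 Introduction

Hit-and-Run chooses a random line through the current state and samples the target along it [1]. The No-Underrun Sampler (NURS) replaces the line by an adaptively chosen segment [6]. Bou-Rabee and Wang [7] transferred NURS to permutations, where the line through $\sigma$ in the direction $\rho\in S_n$ is the coset $\sigma\langle\rho\rangle$. They regard exact sampling on this coset as infeasible in general, because a typical $\rho$ has order $\exp((\frac12+o(1))\log^2n)$ [9]. They also expect uniform directions to be effective mainly when all weights are within a constant factor of one another.

This paper asks what the untruncated orbit costs and how fast it mixes. We consider additive energies,
$$
\pi(\sigma)\propto w(\sigma)=e^{-E(\sigma)},\qquad E(\sigma)=\sum_{i=1}^nV_{i,\sigma(i)}.
$$
For the mixing results we assume $0\le V_{ij}\le B$, where $B$ is an arbitrary constant. Weight ratios can then be exponentially large in $n$. The class contains the following Mallows models.

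- **$L^1$ distance** at inverse temperature $\beta=\theta/n$, where $V_{ij}=\theta|i-j|/n$.
- **$L^s$ cost** at $\beta=\theta/n^s$, for any $s>0$, where $V_{ij}=\theta|(i-j)/n|^s$.
- **Hamming distance** at any fixed $\beta$, where $V_{ij}=\beta\mathbf 1\{i\ne j\}$.

### 1.1 Background and Motivation

**Orbit samplers.** The mixing theorem of [7] concerns full orbits of *shiftable* directions, which are built to have a transposition among their powers. It gives $O(n^2\log n)$ steps when $\beta\le cn^{-4}$ for $L^1$, and when $\beta\le cn^{-3}$ for Hamming. Uniform directions are studied there numerically. Boardman, Rudolf and Saloff-Coste [4] analyze Hit-and-Run along cyclic subgroups for the uniform target. Zhong's algorithms for $L^1$ and $L^2$ [17] belong to the same auxiliary-variable family, but use one-sided constraints instead of orbits. We know of no earlier mixing bound for uniform directions and a nonuniform target.

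**Computation on cyclic groups.** Rosowski [15] proved that deciding whether a cyclic permutation group comes within a given distance of a given permutation is NP-complete, for the Hamming and several other distances. This is a worst-case obstruction, whereas the sampler uses a random generator.

**Powers of a random permutation.** Erdős and Turán [9] computed the probability that no cycle length is divisible by a given prime power. Computational group theory uses such estimates to find powers with small support [2, 10]. These rare powers turn out to control the chain.

### 1.2 Main Results

**Cost.** Theorem 2.2 gives an exact draw from the whole orbit in $O(n^2)$ operations, for all directions outside a set of probability $\exp(-c(\log n)^{4/5})$. The exceptional set depends on neither $V$ nor $\sigma$. Using a subgroup on that set gives a chain that always costs $O(n^2)$ per step and satisfies the same mixing bounds.

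**Relaxation and mixing times.** Let $G_{ia}=x_ie^{-V_{ia}}y_a$ be the unique doubly stochastic matrix of this form [16], and put
$$
T_{ij}=\frac1ne^{-V_{ij}},\qquad H_{ij}=\frac1n\sum_a\sqrt{G_{ia}G_{ja}}.
$$
Write $\|A\|_p$ for the Schatten norm of a matrix, the $\ell^p$ norm of its singular values. Define
$$
\Lambda_n(A)=\min\bigl\{\,n^{1/q}\,\|A\|_p^{-q}\ :\ q=p^a,\ p\text{ prime},\ a\ge1\bigr\}.
$$
Under a nondegeneracy condition, Theorem 4.1 states that
$$
t_{\rm rel}=n\,\Lambda_n(H)\,(\log n)^{O(1)},\qquad t_{\rm mix}=n\,\Lambda_n(T)\,(\log n)^{O(1)}.
$$
The second formula requires that $V$ be a metric and $T$ positive semidefinite, as for $L^1$ and Hamming.

The formula reflects a competition. With probability roughly $n^{-1/q}$, some power of $\rho$ is a product of $q/p$ disjoint $p$-cycles. Such a move has Metropolis acceptance probability roughly $\|H\|_p^q$ at equilibrium and $\|T\|_p^q$ at the identity. The best compromise has $q\asymp\sqrt{\log n}$, and we prove that no other powers do substantially better.

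**Consequences.** For the Hamming model,
$$
t_{\rm mix}=n\exp\bigl((2+o(1))\sqrt{\beta\log n}\bigr).
$$
For the $L^1$ model, powers of two have a strict advantage over other prime powers. Because they are sparse, $\log(t_{\rm mix}/n)/\sqrt{\log n}$ has no limit. In both models, NURS with uniform directions and a fixed number of doublings needs $e^{cn}$ steps.

### 1.3 Structure of the Paper

Section 2 defines and implements the sampler. Section 3 proves the estimates on $\pi$ that are needed for the mixing analysis in Section 4. Section 5 evaluates the rates for Mallows models, and Section 6 lists open problems.

Throughout, $c,C>0$ depend only on $B$ and on the nondegeneracy parameter $\delta$ of Section 4, and $n$ is large in terms of these. We write $\sigma\gamma=\sigma\circ\gamma$, and $|\gamma|$ is the number of points moved by $\gamma$.

## 2 The Full-Orbit Sampler

**Definition 2.1 (Full-orbit kernel).** For $\rho\in S_n$, let $K_\rho(\sigma,\cdot)$ be $\pi$ conditioned on $\sigma\langle\rho\rangle$. Set $K=\mathbb E_\rho K_\rho$, with $\rho$ uniform on $S_n$.

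Each $K_\rho$ is an orthogonal projection in $L^2(\pi)$. Hence $K$ is reversible and has nonnegative spectrum, and its Dirichlet form is
$$
\mathcal E(f)=\mathbb E_\rho\,\pi\bigl[(f-K_\rho f)^2\bigr].\tag{1}
$$

**Implementation.** Let $\rho$ have cycles $C_1,\dots,C_r$ with lengths $\ell_1,\dots,\ell_r$, and put
$$
D=\operatorname{lcm}_{s<s'}\gcd(\ell_s,\ell_{s'}),\qquad d_s=\gcd(D,\ell_s),
$$
with $D=1$ if $r=1$. The following procedure is cutset conditioning, familiar from graphical models, applied to the residues of the exponent.

**Algorithm 1 (Exact orbit draw).** The inputs are $\sigma$, $\rho$ and the matrix $(e^{-V_{ij}})$.

1. For each $s$ and each $k\bmod\ell_s$, compute $w_s(k)=\prod_{i\in C_s}\exp(-V_{i,\sigma\rho^k(i)})$.
2. For each $v\bmod d_s$, compute $z_s(v)=\sum_{k\equiv v\ (d_s)}w_s(k)$.
3. Draw $u\bmod D$ with probability proportional to $\prod_sz_s(u\bmod d_s)$.
4. Independently for each $s$, draw $k_s\bmod\ell_s$ with probability proportional to $w_s(k_s)\mathbf 1\{k_s\equiv u\ (d_s)\}$.
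5. Return the permutation that agrees with $\sigma\rho^{k_s}$ on $C_s$ for every $s$.

We count arithmetic operations, comparisons and uniform random draws at unit cost. Call $\rho$ *regular* if $r\le1.2\log n$ and $D\le n^{1.9}$.

**Theorem 2.2 (Exact orbit sampling).** *For every real matrix $V$ and all $\sigma,\rho$, Algorithm 1 samples from $K_\rho(\sigma,\cdot)$. It uses $O(n^2)$ operations when $\rho$ is regular. A uniform $\rho$ is regular with probability at least $1-\exp(-c(\log n)^{4/5})$, for an absolute constant $c$.*

*Proof.* We have $w(\sigma\rho^k)=\prod_sw_s(k\bmod\ell_s)$. A system of congruences is solvable exactly when it is pairwise compatible, and $\gcd(\ell_s,\ell_{s'})$ divides both $d_s$ and $d_{s'}$. Hence
$$
k\mapsto(k\bmod D,\ k\bmod\ell_1,\ \dots,\ k\bmod\ell_r)
$$
is a bijection from the residues modulo $\operatorname{ord}(\rho)$ onto the tuples $(u,k_1,\dots,k_r)$ with $k_s\equiv u\pmod{d_s}$. This proves correctness. The cost is $O(\sum_s\ell_s^2+rD)$.

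For the last claim we use the standard identity
$$
\mathbb E\,x^r=\prod_{j=1}^n\Bigl(1+\frac{x-1}j\Bigr).\tag{2}
$$
Put $y=\log n$. Taking $x=1.2$ gives $\mathbb P(r>1.2y)=O(n^{-0.01})$.

Reveal the cycles in order of their least elements, and set $\ell_s=1$ for $s>r$. While points remain, the next length is uniform between one and their number. Thus $\mathbb P(d\text{ divides }\ell_s\mid\ell_1,\dots,\ell_{s-1})\le1/d$ for every $d$, and for any finite sequence of positive integers $e_s$,
$$
\mathbb P(e_s\text{ divides }\ell_s\text{ for all }s)\le\prod_se_s^{-1}.\tag{3}
$$

Factor $D$ into powers of distinct primes, and let $R$ be the product of the factors exceeding $y$. By the prime number theorem,
$$
D\le\operatorname{lcm}(1,\dots,\lfloor y\rfloor)\,R=n^{1+o(1)}R.
$$
Each factor of $R$ divides the lengths of two different cycles. With $\epsilon=y^{-1/5}$, on the event $r\le1.2y$ we therefore have
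$$
R^\epsilon\le\prod_p\Bigl(1+\sum_{q=p^a>y}(q^\epsilon-1)\sum_{s<s'\le1.2y}\mathbf 1\{q\mid\ell_s,\ q\mid\ell_{s'}\}\Bigr).
$$
Expand the product and apply (3) to each term. Its expectation is at most
$$
\exp\Bigl(0.72\,y^2\sum_{q>y}\frac{q^\epsilon-1}{q^2}\Bigr),
$$
where $q$ runs over prime powers. The sum is at most $\epsilon\sum_{q>y}q^{\epsilon-2}\log q=(1+o(1))\epsilon/y$, by the prime number theorem and $y^\epsilon\to1$. Markov's inequality now gives
$$
\mathbb P(r\le1.2y,\ R>n^{0.8})\le\exp\bigl(-(0.08-o(1))\,y^{4/5}\bigr).\qquad\square
$$

Replacing sums and draws by maxima finds a minimizer of $E$ on the orbit at the same cost. For additive distances, the NP-complete problem of [15] is therefore solvable in $O(n^2)$ operations for almost every generator.

**Definition 2.3 (Capped kernel).** The kernel $\widetilde K$ is defined like $K$, except that $\langle\rho\rangle$ is replaced by its Sylow $2$-subgroup when $\rho$ is not regular.

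That subgroup has at most $n$ elements and can be enumerated. Regularity and a generator of the subgroup can be read off from the factorizations of the cycle lengths. Every step of $\widetilde K$ thus costs $O(n^2)$. It too is an average of orthogonal projections, so (1) holds for it.

## 3 Local Estimates for the Target

This section supplies a logarithmic Sobolev inequality and an approximation of the marginals of $\pi$. Both are tools, proved here in the uniform form that we need. Related approximations appear in [13, 14].

We repeatedly use that $\pi(\sigma')\le e^{Bk}\pi(\sigma)$ when $\sigma$ and $\sigma'$ differ in $k$ positions. Also $\pi(\sigma)\propto\prod_iG_{i,\sigma(i)}$. The row sums of $G$ give $x_i/x_j\le e^B$, so $G_{ia}/G_{ja}\le e^{2B}$. The column sums then give
$$
e^{-2B}/n\le G_{ia}\le e^{2B}/n.\tag{4}
$$
Write $\operatorname{Ent}_\pi g=\pi(g\log g)-\pi(g)\log\pi(g)$. For $k=2,3$ and a uniform $k$-cycle $z$, put
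$$
\mathcal D_k(f)=\sum_\sigma\pi(\sigma)\,\mathbb E_z\bigl(f(\sigma z)-f(\sigma)\bigr)^2.
$$

### 3.1 A Star Chain

Fix a position $i$. From $\sigma$, choose $j\in[n]$ with probability $G_{j,\sigma(i)}$ and exchange the values at $i$ and $j$. This kernel $Q$ is reversible for
$$
\mu(\sigma)\propto\prod_{j\ne i}G_{j,\sigma(j)}.
$$
It resembles the chain on near-perfect matchings in [11], with the scaling factors serving as hole weights.

**Lemma 3.1.** *Let $(\sigma_t)$ follow $Q$ from any initial state. For all $t\ge1$ and $b\in[n]$,*
$$
\bigl|n\,\mathbb P(\sigma_t(i)=b)-1\bigr|\le C(e^{-ct}+t/n).
$$

*Proof.* Let $p_t$ be the law of $\sigma_t(i)$, let $u$ be uniform on $[n]$, and let $a=\sigma_0(i)$. We have
$$
\mathbb P(\sigma_{t+1}(i)=b\mid\sigma_t)=G_{\sigma_t^{-1}(b),\,\sigma_t(i)}\le C/n.
$$
The matrix $R(a',b)=G_{\sigma_0^{-1}(b),a'}$ is doubly stochastic, with entries in $[c/n,C/n]$.

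A value $b\ne a$ is still in its initial position at time $t$ unless it has visited position $i$, which has probability at most $Ct/n$. So $|p_{t+1}(b)-p_tR(b)|$ is at most $Ct/n^2$ for $b\ne a$, and at most $C/n$ for $b=a$. Doeblin's contraction gives
$$
\|p_{t+1}-u\|_1\le(1-c)\|p_t-u\|_1+C(t+1)/n,
$$
and hence $\|p_t-u\|_1\le C(e^{-ct}+t/n)$.

For $b\ne a$ the claim follows from $|np_{t+1}(b)-1|\le C\|p_t-u\|_1+Ct/n$. For $b=a$ and $t\ge2$, condition on $\sigma_1$. With probability $1-O(1/n)$ we have $\sigma_1(i)\ne a$, and the previous case applies. Otherwise use the bound $C/n$, which also covers $t=1$. $\square$

**Lemma 3.2 (Marginals).** *For $m\le\log^3n$, distinct positions $i_1,\dots,i_m$ and distinct values $a_1,\dots,a_m$,*
$$
\pi\bigl(\sigma(i_k)=a_k\text{ for all }k\bigr)=\bigl(1+O(n^{-1/2})\bigr)\prod_kG_{i_ka_k}.
$$

*Proof.* Start $Q$ from $\mu$ and take $t=\lceil C\log n\rceil$ in Lemma 3.1. This gives $n\mu(\sigma(i)=a)=1+O(\log n/n)$. Since $\pi(\sigma)\propto G_{i,\sigma(i)}\mu(\sigma)$,
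$$
\pi(\sigma(i)=a)=G_{ia}\bigl(1+O(\log n/n)\bigr).\tag{5}
$$

Conditioning on $k\le m$ entries gives a model of the same form, with weights from a submatrix $G'$ of $G$. Its row and column sums are $1+O(k/n)$. Let $x'_iG'_{ia}y'_a$ be its doubly stochastic scaling.

By Birkhoff's theorem [3], a positive matrix whose entries have bounded ratios contracts Hilbert's projective metric $d$ by a factor $1-c$. Since $x'_i=1/(G'y')_i$,
$$
d(x',\mathbf 1)=d(G'y',\mathbf 1)\le(1-c)\,d(y',\mathbf 1)+Ck/n,
$$
and the same holds with $x'$ and $y'$ exchanged. Both distances are therefore $O(k/n)$, and the row sums force $x'_iy'_a=1+O(k/n)$.

Apply (5) successively to the conditioned models. The total relative error is $O((m^2+m\log n)/n)$. $\square$

### 3.2 Logarithmic Sobolev Inequalities

**Theorem 3.3.** *For every $f$, $\ \operatorname{Ent}_\pi f^2\le Cn\log n\;\mathcal D_2(f)$.*

*Proof.* We use the recursion of Lee and Yau [12], with Lemma 3.1 providing the one-site estimate. We may assume $f\ge0$.

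Fix $i$, normalize $\mu(f^2)=1$, and put $\nu=f^2\mu$. A bar over a measure denotes its image under $\sigma\mapsto\sigma(i)$. Let $h^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$ and
$$
\Delta=\sum_{\sigma,\sigma'}\mu(\sigma)Q(\sigma,\sigma')\bigl(f(\sigma)-f(\sigma')\bigr)^2.
$$
The measures $\nu$ and $\nu Q$ are the first marginals of $f(\sigma)^2\mu(\sigma)Q(\sigma,\sigma')$ and $f(\sigma')^2\mu(\sigma)Q(\sigma,\sigma')$. Hence $h^2(\nu,\nu Q)\le\Delta$ and $\|\nu-\nu Q\|_1\le2\sqrt\Delta$.

With $L=\lceil C\log n\rceil$, write
$$
\nu Q-\mu=\sum_{t=1}^{L-1}(\nu-\nu Q)Q^t+(\nu-\mu)Q^L.
$$
Both $\nu-\nu Q$ and $\nu-\mu$ have total mass zero, so Lemma 3.1 gives
$$
n\,\|\overline{\nu Q}-\bar\mu\|_\infty\le C\sqrt\Delta+C\,\frac{\log n}n\,\|\nu-\mu\|_1.
$$
Since $\bar\mu\ge c/n$, the left side bounds $c\,h(\overline{\nu Q},\bar\mu)$. The triangle inequality and Pinsker's inequality yield
$$
h^2(\bar\nu,\bar\mu)\le C\Delta+Cn^{-2}\log^2n\,\operatorname{Ent}_\mu f^2.
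$$
We have $\bar\nu/\bar\mu\le Cn$ and $x\log x-x+1\le C\log(2+x)(\sqrt x-1)^2$. So the relative entropy of $\bar\nu$ with respect to $\bar\mu$ is at most $C\log n\;h^2(\bar\nu,\bar\mu)$.

The density $\pi/\mu$ lies in $[c,C]$ and depends only on $\sigma(i)$. Thus conditional expectations given $\sigma(i)$ agree under the two measures, and entropies are comparable. Using (4) to bound $\Delta$ and averaging over $i$, we obtain
$$
\frac1n\sum_i\operatorname{Ent}_\pi\bigl(\pi[f^2\mid\sigma(i)]\bigr)\le C\log n\;\mathcal D_2(f)+\frac{C\log^3n}{n^2}\operatorname{Ent}_\pi f^2.
$$

Let $\Gamma_n$ be the least constant such that $\operatorname{Ent}_\pi f^2\le\Gamma_n\mathcal D_2(f)$ for all $f$ and all costs in $[0,B]$. It is finite by comparison with the uniform measure. Decompose the entropy by conditioning on $\sigma(i)$ and average over $i$. The conditional entropies contribute at most $\Gamma_{n-1}\mathcal D_2(f)$, so
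$$
(1-Cn^{-2}\log^3n)\,\Gamma_n\le\Gamma_{n-1}+C\log n.
$$
Since $n^{-2}\log^3n$ is summable, $\Gamma_n\le Cn\log n$. $\square$

If $F$ changes by at most $\eta$ under a transposition, then $\mathcal D_2(e^{sF/2})\le Cs^2\eta^2\pi(e^{sF})$ for all real $s$. Herbst's argument therefore gives
$$
\pi\bigl(F\le\pi(F)-t\bigr)\le\exp\Bigl(-\frac{ct^2}{\eta^2n\log n}\Bigr),\qquad t>0.\tag{6}
$$

The dominant moves of $K$ are even permutations. The next lemma shows that odd moves are needed only rarely.

**Lemma 3.4 (Parity).** *Both $\operatorname{Ent}_\pi f^2$ and $\operatorname{Var}_\pi f$ are at most $C\bigl(n\log n\;\mathcal D_3(f)+\mathcal D_2(f)\bigr)$.*

*Proof.* Let $\|\cdot\|_N$ be the Orlicz norm under $\pi$ for $N(x)=x^2\log(1+x^2)$. By [5, Proposition 4.1], $\|f-\pi f\|_N^2$ and $\sup_{a\in\mathbb R}\operatorname{Ent}_\pi(f+a)^2$ agree up to universal factors. The supremum is at least $2\operatorname{Var}_\pi f$, so it suffices to bound $\|f-\pi f\|_N^2$.

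Let $\tau,\tau'$ be independent uniform transpositions, and put
$$
Pf(\sigma)=\mathbb Ef(\sigma\tau'),\qquad u=\tfrac12(f+Pf),\qquad v=\tfrac12(f-Pf),\qquad\tilde v=\operatorname{sgn}\cdot v.
$$
Up to sign, the increments of $2u$ and $2\tilde v$ from $\sigma$ to $\sigma\tau$ are the sum and the difference of
$$
f(\sigma\tau)-Pf(\sigma)\qquad\text{and}\qquad Pf(\sigma\tau)-f(\sigma).
$$
Each of these has mean square at most $C\sum_\sigma\pi(\sigma)\mathbb E(f(\sigma\tau\tau')-f(\sigma))^2$. This is at most $C\mathcal D_3(f)$, because $\tau\tau'$ is the identity, a uniform $3$-cycle, or a uniform double transposition $(a\,b)(c\,d)=(a\,b\,c)(b\,c\,d)$. Theorem 3.3 now gives
$$
\|u-\pi u\|_N^2+\|\tilde v-\pi\tilde v\|_N^2\le Cn\log n\;\mathcal D_3(f).
$$
Finally, $f=u+v$, $\|v\|_N=\|\tilde v\|_N$, and $|\pi v|,|\pi\tilde v|\le\sqrt{\mathcal D_2(f)}$. The triangle inequality completes the proof. $\square$

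## 4 Mixing Time Analysis

Let $t_{\rm rel}$ be the inverse spectral gap. Let $t_{\rm mix}$ be the time to reach total variation distance $1/4$ from the worst initial state.

Fix $\delta\in(0,1)$. Call an $n\times n$ matrix $A$ *admissible* if it is positive semidefinite, has entries in $[e^{-2B}/n,1/n]$, and satisfies $\|A\|_2\le1-\delta$. Then
$$
e^{-2B}\le\|A\|_p\le1-\delta\qquad(p\ge2).
$$
Comparison with a power of two near $\sqrt{\log n}$ shows that $\log\Lambda_n(A)\asymp\sqrt{\log n}$, and that every minimizer satisfies $q\asymp\sqrt{\log n}$.

The matrix $H$ is a Gram matrix, and its entries satisfy the required bounds by (4) and Cauchy–Schwarz. The condition $\|H\|_2\le1-\delta$ says that the rows of $G$ are not almost all nearly equal.

### 4.1 Mixing Result

**Theorem 4.1.** *Let $0\le V_{ij}\le B$. The following hold for both $K$ and $\widetilde K$.*

*(a) $t_{\rm mix}\le n\exp(C\sqrt{\log n})$.*

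*(b) If $\|H\|_2\le1-\delta$, then*
$$
c\,\frac{n\Lambda_n(H)}{\log^2n}\le t_{\rm rel}\le C\,n\Lambda_n(H)\log^2n.
$$

*(c) If $V$ is a metric on $[n]$, $T$ is positive semidefinite, and $\|T\|_2\le1-\delta$, then*
$$
c\,\frac{n\Lambda_n(T)}{\log^3n}\le t_{\rm mix}\le C\,n\Lambda_n(T)\log^3n.
$$

For $q=p^a$, let $\mathcal C_q$ be the conjugacy class of products of $q/p$ disjoint $p$-cycles. Define
$$
\alpha(\sigma,\gamma)=\min\Bigl\{1,\frac{\pi(\sigma\gamma)}{\pi(\sigma)}\Bigr\},\qquad\alpha_q(\sigma)=\mathbb E_{\gamma\in\mathcal C_q}\,\alpha(\sigma,\gamma).
$$
Let $J(\sigma)$ be the expected number of positions changed by one step of the chain from $\sigma$.

*Proof of Theorem 4.1.* We use Lemma 4.2 and Propositions 4.4 and 4.7, which are proved below.

**Upper bounds.** The upper bound in (b) is Proposition 4.4. For a prime power $q\asymp\sqrt{\log n}$, Lemmas 3.4 and 4.2 give
$$
\operatorname{Ent}_\pi f^2\le\frac{Cq\,n^{1+1/q}\log n}{\min_\sigma\alpha_q(\sigma)}\;\mathcal E(f).
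$$
A reversible chain with nonnegative spectrum that satisfies $\operatorname{Ent}_\pi f^2\le\Gamma\mathcal E(f)$ has $t_{\rm mix}\le C\Gamma(1+\log\log(1/\min\pi))$ [8, Corollary 3.8]. Since $\min\pi\ge e^{-Bn}/n!$,
$$
t_{\rm mix}\le\frac{C\,n^{1+1/q}\log^3n}{\min_\sigma\alpha_q(\sigma)}.\tag{7}
$$
Part (a) follows from $\alpha_q\ge e^{-Bq}$, with $q$ a power of two near $\sqrt{\log n}$.

In (c), the triangle inequality gives
$$
E(\sigma\gamma)-E(\sigma)=\sum_i\bigl(V_{i,\sigma\gamma(i)}-V_{\gamma(i),\sigma\gamma(i)}\bigr)\le\sum_iV_{i,\gamma(i)}.
$$
Compare sampling the $q$ moved points with and without replacement. For every $\sigma$,
$$
\alpha_q(\sigma)\ge\mathbb E_{\gamma\in\mathcal C_q}\prod_{i\in\operatorname{supp}\gamma}nT_{i,\gamma(i)}=(\operatorname{tr}T^p)^{q/p}+O(q^2/n)\ge\tfrac12\|T\|_p^q.
$$
Here we used that $T$ is positive semidefinite and that $\|T\|_p^q=n^{-o(1)}$. Insert the minimizing $q$ into (7).

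**Lower bound in (b).** Let $f(\sigma)=\sum_i\xi_{i,\sigma(i)}$, where the $\xi_{ia}$ are independent uniform signs. By (4) and (5),
$$
\mathbb E_\xi\operatorname{Var}_\pi f=\sum_{i,a}\pi(\sigma(i)=a)\,\pi(\sigma(i)\ne a)\ge n-C.
$$
On the other hand, $\mathbb E_\xi\mathcal E(f)=\pi(J)$. Thus $t_{\rm rel}\ge(n-C)/\pi(J)$, and Proposition 4.7 applies.

**Lower bound in (c).** Start at the identity and stop when $|\sigma_t|$ first exceeds $n/\log n$. By Proposition 4.7 and Markov's inequality, this happens by time $t$ with probability at most $Ct\log^3n/(n\Lambda_n(T))$. Under $\pi$ the expected number of fixed points is bounded, by (5), so $\pi(|\sigma|\le n/\log n)\to0$. The lower bound follows. $\square$

### 4.2 Upper Bounds

**Lemma 4.2 (Comparison).** *For both $K$ and $\widetilde K$ we have $\mathcal D_2(f)\le C\sqrt n\,\mathcal E(f)$. For every prime power $q\asymp\sqrt{\log n}$ and a uniform $3$-cycle $z$,*
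$$
\sum_\sigma\pi(\sigma)\,\alpha_q(\sigma)\,\mathbb E_z\bigl(f(\sigma z)-f(\sigma)\bigr)^2\le Cq\,n^{1/q}\,\mathcal E(f).
$$

*Proof.* Put
$$
\mathcal A_\gamma(f)=\sum_\sigma\min\{\pi(\sigma),\pi(\sigma\gamma)\}\bigl(f(\sigma\gamma)-f(\sigma)\bigr)^2.
$$
If $\gamma\in\langle\rho\rangle$, then $f$ and $f-K_\rho f$ have the same increments along $\gamma$. Hence
$$
\mathcal A_\gamma(f)\le4\,\pi\bigl[(f-K_\rho f)^2\bigr].\tag{8}
$$

A uniform permutation of $m$ points has no cycle length divisible by $q$ with probability $\prod_{j\le m/q}(1-\frac1{jq})$ [9]. Consider the event that $\rho$ has one cycle of length $q$ and no other cycle of length divisible by $q$. Its probability is
$$
\frac1q\prod_{j\le(n-q)/q}\Bigl(1-\frac1{jq}\Bigr)\ge\frac cq\,n^{-1/q}.
$$
On this event $\rho^{\operatorname{ord}(\rho)/p}$ lies in $\mathcal C_q$, and it is uniform there by conjugation invariance. So (1) and (8) give
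$$
\mathbb E_{\gamma\in\mathcal C_q}\,\mathcal A_\gamma(f)\le Cq\,n^{1/q}\,\mathcal E(f).\tag{9}
$$

Inequality (9) also holds for $\widetilde K$ in the two cases we need. For $q=2$, the element lies in the Sylow $2$-subgroup. For $q\asymp\sqrt{\log n}$, Theorem 2.2 shows that discarding the irregular directions, a conjugation-invariant set, removes at most half of the event. Taking $q=2$ proves the first claim.

For the second, take $\gamma$ uniform in $\mathcal C_q$. Choose $i$ uniformly in its support and $j$ uniformly outside. Put
$$
\gamma'=(i\,j)\,\gamma\,(i\,j),\qquad z=\gamma\gamma'^{-1}=(\gamma(i)\ j)(i\ j).
$$
Then $\gamma'$ is uniform in $\mathcal C_q$ and $z$ is a uniform $3$-cycle. Pass from $\sigma$ to $\sigma z$ through $\sigma\gamma=\sigma z\gamma'$. Since $\pi(\sigma z)\asymp\pi(\sigma)$,
$$
\sum_\sigma\pi(\sigma)\,\mathbb E\Bigl[\alpha(\sigma,\gamma)\bigl(f(\sigma z)-f(\sigma)\bigr)^2\Bigr]\le C\,\mathbb E\bigl[\mathcal A_\gamma(f)+\mathcal A_{\gamma'}(f)\bigr].
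$$

Any two values of $z$ are conjugate by a permutation moving at most six points. This conjugation carries one conditional law of $\gamma$ to the other, and changes $\gamma$ in at most twelve positions. Therefore $\mathbb E[\alpha(\sigma,\gamma)\mid z]\ge e^{-12B}\alpha_q(\sigma)$ for every $z$. Combine this with (9). $\square$

**Lemma 4.3 (Acceptance at equilibrium).** *If $q=p^a\asymp\sqrt{\log n}$, then $\pi(\alpha_q)\ge\frac cq\|H\|_p^q$.*

*Proof.* Let $g=(1\,\cdots\,p)(p+1\,\cdots\,2p)\cdots\in S_q$. On sequences $x=((i_k,a_k))_{k\le q}\in([n]^2)^q$, define the probability measures
$$
P_0(x)=n^{-q}\prod_kG_{i_k,a_k},\qquad P_1(x)=n^{-q}\prod_kG_{i_k,a_{g(k)}}.
$$
Generate $\gamma$ from uniform distinct positions $i_k$ by $\gamma(i_k)=i_{g(k)}$. Take $\sigma\sim\pi$ and $a_k=\sigma(i_k)$. Then $\pi(\sigma\gamma)/\pi(\sigma)=P_1(x)/P_0(x)$. By Lemma 3.2, the law of $x$ is within $O(n^{-1/2})$ of $P_0$ in total variation.

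Summing first over the $a_k$ gives
$$
\sum_x\sqrt{P_0(x)P_1(x)}=(\operatorname{tr}H^p)^{q/p}=\|H\|_p^q.
$$
Let $P_*$ be the probability measure proportional to $\sqrt{P_0P_1}$, and let $\ell=\log(P_1/P_0)$. Then
$$
\pi(\alpha_q)=\sum_x\min\{P_0,P_1\}+O(n^{-1/2})=\|H\|_p^q\;\mathbb E_*e^{-|\ell|/2}+O(n^{-1/2}).
$$
Since $\|H\|_p^q=n^{-o(1)}$, it suffices to prove $P_*(|\ell|\le C)\ge c/q$.

Index each cycle of $g$ modulo $p$. The rearrangement $i'_k=i_{-k}$, $a'_k=a_{1-k}$ exchanges $P_0$ and $P_1$, so $\ell$ is symmetric under $P_*$.

Let $X,X'$ be independent with law $P_*$. For $0\le j\le q$, let $X^j$ consist of the first $j$ pairs of $X$ followed by the last $q-j$ pairs of $X'$. At most two factors of $P_*$ involve both sides of this cut, and each varies by a bounded ratio. Hence the law of $X^j$ is at most $CP_*$.

With probability at least $1/4$ we have $\ell(X^0)\le0\le\ell(X^q)$. Consecutive values $\ell(X^j)$ differ by at most $C$, so on this event some $j$ has $|\ell(X^j)|\le C$. A union bound gives $C(q+1)P_*(|\ell|\le C)\ge1/4$. $\square$

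The mean acceptance probability can be far larger than the minimum. The next argument shows that states with unusually low acceptance do not affect the gap.

**Proposition 4.4.** *If $\|H\|_2\le1-\delta$, then $t_{\rm rel}\le Cn\Lambda_n(H)\log^2n$.*

*Proof.* Let $q$ attain $\Lambda_n(H)$ and put $\bar\alpha=\pi(\alpha_q)$. By Lemma 4.3, $\bar\alpha=n^{-o(1)}$.

The value $\alpha(\sigma,\gamma)$ depends on $\sigma$ only through its restriction to the support of $\gamma$. So a transposition changes $\alpha_q$ by at most $2q/n$. By (6), the set $\mathcal B=\{\alpha_q<\bar\alpha/2\}$ satisfies $\pi(\mathcal B)\le\exp(-n^{3/4})$.

Let $\chi=\min\{1,(4\alpha_q/\bar\alpha-1)_+\}$. Then $\chi=1$ off $\mathcal B$, $\chi^2\le4\alpha_q/\bar\alpha$, and a transposition changes $\chi$ by at most $n^{-3/4}$. For $f$ with $\pi(f)=0$,
$$
\pi(f^2)\le2\operatorname{Var}_\pi(\chi f)+2\pi(f^2\mathbf 1_{\mathcal B}).\tag{10}
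$$

The product rule and Lemma 4.2 give
$$
\mathcal D_3(\chi f)\le\frac{Cq\,n^{1/q}}{\bar\alpha}\,\mathcal E(f)+Cn^{-3/2}\pi(f^2),\qquad\mathcal D_2(\chi f)\le C\sqrt n\,\mathcal E(f)+Cn^{-3/2}\pi(f^2).
$$
Lemmas 3.4 and 4.3, together with $q^2\le C\log n$, then yield
$$
\operatorname{Var}_\pi(\chi f)\le Cn\Lambda_n(H)\log^2n\;\mathcal E(f)+o(1)\,\pi(f^2).
$$

For the last term in (10), apply the entropy inequality $\pi(f^2g)\le\operatorname{Ent}_\pi f^2+\pi(f^2)\log\pi(e^g)$ with $g=n^{3/4}\mathbf 1_{\mathcal B}$. Theorem 3.3 and Lemma 4.2 give
$$
\pi(f^2\mathbf 1_{\mathcal B})\le n^{-3/4}\bigl(Cn^{3/2}\log n\;\mathcal E(f)+\pi(f^2)\bigr).
$$
Substitute both bounds into (10) and absorb the terms $o(1)\pi(f^2)$. $\square$

### 4.3 Lower Bounds

We must now account for every power of $\rho$. For $\gamma\ne\mathrm{id}$, let $p(\gamma)$ be the least prime dividing its order. Every nontrivial cycle of $\gamma$ has length at least $p(\gamma)$.

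**Lemma 4.5 (Class averages).** *Let $\gamma$ be uniform in a conjugacy class with $|\gamma|=m>0$. For every matrix $A$ with nonnegative entries,*
$$
\mathbb E\prod_{i\in\operatorname{supp}\gamma}nA_{i,\gamma(i)}\le e^{m^2/n}\,\|A\|_{p(\gamma)}^m.\tag{11}
$$
*If $A$ is admissible and $k\le\min\{m/3,\delta n/8\}$ is a nonnegative integer, then*
$$
\mathbb E\min_{|I|=k}\ \prod_{i\in I}nA_{i,\gamma(i)}\le e^{-\delta k/2}.\tag{12}
$$

*Proof.* The law of $m$ uniform distinct points has density at most $\prod_{j<m}(1-j/n)^{-1}\le e^{m^2/n}$ with respect to independent uniform points. For independent points, an $\ell$-cycle contributes $\operatorname{tr}A^\ell\le\|A\|_\ell^\ell\le\|A\|_{p(\gamma)}^\ell$. This proves (11).

A fixed representative of the class contains at least $m/3$ disjoint pairs $(i,\gamma(i))$. Select $k$ of them and conjugate uniformly. The expected product over these pairs is at most
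$$
e^{4k^2/n}\Bigl(\frac1n\sum_{i,j}A_{ij}\Bigr)^k\le e^{4k^2/n}\|A\|_2^k\le e^{-\delta k/2}.\qquad\square
$$

Let $\mathcal G$ be the event that $\rho$ has at most $10\log n$ cycles. Identity (2) with $x=2$ gives $\mathbb P(\mathcal G^c)\le n^{-5}$.

**Lemma 4.6 (Summing over an orbit).** *Let $A$ be admissible. Let $\phi:S_n\to[0,1]$, and let $\bar\phi(\gamma)$ be its average over the conjugacy class of $\gamma$. Suppose that, for $\gamma\ne\mathrm{id}$,*

*(i) $\bar\phi(\gamma)\le C\exp(-c\min\{|\gamma|,\log^3n\})$;*

*(ii) $\bar\phi(\gamma)\le C\bigl(\|A\|_{p(\gamma)}+C/\sqrt{\log n}\bigr)^{|\gamma|}$ whenever $|\gamma|\le\log n$.*

*Then*
$$
\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{\gamma\in\langle\rho\rangle}|\gamma|\,\phi(\gamma)\Bigr]\le\frac{C\log^2n}{\Lambda_n(A)}.
$$

*Proof.* By conjugation invariance we may replace $\phi$ by $\bar\phi$. Put $m_0=\lceil C_0\sqrt{\log n}\rceil$, where $C_0$ is a large constant.

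**Large supports.** On $\mathcal G$, the group $\langle\rho\rangle$ has at most $n^{10\log n}$ elements. By (i), those with $|\gamma|>\log^3n$ contribute $O(1/n)$.

By Landau's bound, a permutation of $m$ points has order at most $\exp(O(\sqrt{m\log m}))$. A cyclic group has at most $x^2$ elements of order at most $x$. So at most $\exp(Cm^{2/3})$ elements of $\langle\rho\rangle$ have $|\gamma|\le m$. The range $m_0<|\gamma|\le\log^3n$ therefore contributes at most
$$
C\sum_{m>m_0}m\,e^{Cm^{2/3}-cm}\le C/\Lambda_n(A),
$$
provided $C_0$ is large enough.

**An arithmetic constraint.** Let $F_q$ be the event that no cycle of $\rho$ longer than $m_0$ has length divisible by $q$.

Suppose $\gamma=\rho^k$ with $1\le k<\operatorname{ord}(\rho)$ and $|\gamma|\le m_0$. Let $p$ be a prime dividing $\operatorname{ord}(\gamma)$, and let $q$ be the least power of $p$ that does not divide $k$. On an $\ell$-cycle of $\rho$, the order of $\gamma$ is $\ell/\gcd(\ell,k)$, which is divisible by $p$ exactly when $q\mid\ell$. Thus some cycle of $\rho$ has length divisible by $q$, and every such cycle lies in the support of $\gamma$. It follows that $q\le|\gamma|$ and that $F_q$ occurs.

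The probability that no cycle length lies in a set $I\subset[n]$ is at most $2\exp(-\sum_{\ell\in I}1/\ell)$ [10, Proposition 6]. Also, uniformly in $d$,
$$
\sum_{m_0<\ell\le n,\ d\mid\ell}\frac1\ell=\frac1d\log\frac n{m_0}+O(1).
$$
For coprime prime powers $q,q'\le m_0$ we have $\frac1{q'}-\frac1{qq'}\ge\frac1{2m_0}$. Consequently
$$
\mathbb P(F_q)\le Cm_0\,n^{-1/q},\qquad\mathbb P(F_q\cap F_{q'})\le Cm_0\,n^{-1/q}\,n^{-1/(2m_0)}.\tag{13}
$$

**Small supports.** Assign to each $\gamma\in\langle\rho\rangle$ with $0<|\gamma|\le m_0$ the prime power $q$ obtained from $p=p(\gamma)$. Since $q\le|\gamma|\le m_0$ and $e^{-2B}\le\|A\|_p\le1$, condition (ii) gives
$$
\bar\phi(\gamma)\le C\|A\|_p^q\le C\,n^{1/q}/\Lambda_n(A).
$$

If the order of $\gamma$ is a power of $p$, it is at most $m_0$. All such elements lie in one cyclic $p$-group of order at most $m_0$. By (13), elements of prime-power order contribute at most
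$$
\sum_{q\le m_0}m_0^2\,\mathbb P(F_q)\,\frac{Cn^{1/q}}{\Lambda_n(A)}\le\frac{Cm_0^4}{\Lambda_n(A)}.
$$

If the order of $\gamma$ has a second prime factor, then $F_{q'}$ also occurs for some prime power $q'\le m_0$ coprime to $q$. These elements contribute at most
$$
Cm_0^4\exp(Cm_0^{2/3})\,n^{-1/(2m_0)}/\Lambda_n(A)=o(1/\Lambda_n(A)).
$$
Since $m_0^4\le C\log^2n$, the lemma follows. $\square$

**Proposition 4.7 (Mean jump size).** *Under the hypothesis of Theorem 4.1(b), $\pi(J)\le C\log^2n/\Lambda_n(H)$. Under those of Theorem 4.1(c), $J(\sigma)\le C\log^2n/\Lambda_n(T)$ whenever $|\sigma|\le n/\log n$.*

*Proof.* Given $\rho$, the update preserves $\pi$ and stays on the orbit. It therefore moves from $\sigma$ to $\sigma\gamma$ with probability at most $\alpha(\sigma,\gamma)$, and
$$
J(\sigma)\le n^{-4}+\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{\gamma\in\langle\rho\rangle}|\gamma|\,\alpha(\sigma,\gamma)\Bigr].\tag{14}
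$$
It remains to check the hypotheses of Lemma 4.6 in the two cases.

**At equilibrium.** Take $A=H$ and $\phi(\gamma)=\sum_\sigma\min\{\pi(\sigma),\pi(\sigma\gamma)\}$. This is one minus the total variation distance between the laws of $\sigma$ and $\sigma\gamma$, for $\sigma\sim\pi$. It can only increase when both are restricted to a set $I$ of positions.

For $|I|\le\log^3n$, Lemma 3.2 and $\min\{x,y\}\le\sqrt{xy}$ give
$$
\phi(\gamma)\le2\prod_{i\in I}\sum_a\sqrt{G_{ia}G_{\gamma(i),a}}=2\prod_{i\in I}nH_{i,\gamma(i)}.
$$
Condition (ii) follows from (11), with $I=\operatorname{supp}\gamma$. Condition (i) follows from (12), with $k=\lfloor\frac13\min\{|\gamma|,\log^3n\}\rfloor$.

**Near the identity.** Take $A=T$ and $\phi=\alpha(\sigma,\cdot)$. Define $W$ by $nW_{ij}=\exp(V_{j,\sigma(j)}-V_{i,\sigma(j)})$. Then
$$
\phi(\gamma)\le\prod_{i\in\operatorname{supp}\gamma}nW_{i,\gamma(i)}.
$$
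The matrices $W$ and $T$ agree in every column $j$ with $\sigma(j)=j$. Hence, for $p\ge2$,
$$
\|W-T\|_p\le\|W-T\|_2\le e^B/\sqrt{\log n}.
$$
Applying (11) to $W$ proves (ii). Since $\|W\|_p\le1-\delta/2$, it also proves (i) for $|\gamma|\le\delta n/4$.

For larger $|\gamma|$, each column occurs at most once in the product, so
$$
\phi(\gamma)\le e^{2Bn/\log n}\prod_inT_{i,\gamma(i)}.
$$
All factors $nT_{ij}$ are at most one. Thus (12), with $k=\lfloor\delta n/12\rfloor$, gives $\bar\phi(\gamma)\le e^{-cn}$. $\square$

**Remark 4.8.** The lower bounds use the kernel only through (14). They therefore hold for every sampler that draws a uniform direction and then makes a $\pi$-reversible update within its orbit. No reversible stopping or selection rule improves on Theorem 4.1 by more than a power of $\log n$.

### 4.4 Truncated Windows

NURS with $M$ doublings selects an index from a window that contains $0$ and lies in $(-2^M,2^M)$, with probabilities proportional to the weights [7]. A short window almost never contains the useful powers.

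**Proposition 4.9.** *Assume the hypotheses of Theorem 4.1(c) and $2^M\le n/\log^2n$. Then NURS with uniform directions and any stopping threshold has $t_{\rm mix}\ge\exp(cn/2^M)$.*

*Proof.* From the identity, index $k$ is selected with probability at most $w(\rho^k)=\prod_inT_{i,\rho^k(i)}$.

If $|\rho^k|\le n/2$ for some $0<|k|<2^M$, then $\rho$ has at least $n/2^{M+1}$ cycles. By (2), this has probability at most $(n+1)2^{-n/2^{M+1}}$. For each $k$, the law of $\rho^k$ is conjugation invariant, so (12) gives $\mathbb E[w(\rho^k);\,|\rho^k|>n/2]\le e^{-cn}$.

A step therefore leaves the identity with probability at most $\exp(-cn/2^M)$. Since $\pi(\mathrm{id})\to0$, the claim follows after decreasing $c$. $\square$

## 5 Illustration: Mallows Models

In this section $\beta$ or $\theta$ is fixed and positive, and constants may depend on it. All statements apply to both $K$ and $\widetilde K$.

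### 5.1 Hamming Mallows

The matrix $T$ has the eigenvalue $e^{-\beta}+(1-e^{-\beta})/n$ once, and its other eigenvalues equal $(1-e^{-\beta})/n$. So $\|T\|_p=e^{-\beta}+O(1/n)$ uniformly in $p\ge2$, and Theorem 4.1(c) applies. Since the ratio of consecutive primes tends to one,
$$
\log\frac{t_{\rm mix}}n=\min_{q=p^a}\Bigl(\frac{\log n}q+\beta q\Bigr)+O(\log\log n)=(2+o(1))\sqrt{\beta\log n}.
$$

### 5.2 $L^1$ Mallows

The kernel $e^{-\theta|x-y|}$ is positive definite. On $L^2[0,1]$ it has the classical eigenvalues
$$
\lambda_k=\frac{2\theta}{\theta^2+\omega_k^2},\qquad\text{where }\ \omega_k+2\arctan(\omega_k/\theta)=k\pi,\quad k\ge1.
$$
Put $\kappa_p=-\frac1p\log\sum_k\lambda_k^p$. These numbers increase strictly with $p$, and direct integration gives
$$
\kappa_2=\frac12\log\frac{2\theta^2}{2\theta-1+e^{-2\theta}}>0.
$$

**Corollary 5.1.** *For the $L^1$ model at $\beta=\theta/n$,*
$$
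\log\frac{t_{\rm mix}}n=\min_{q=p^a}\Bigl(\frac{\log n}q+\kappa_p\,q\Bigr)+O(\log\log n).
$$
*In particular,*
$$
\liminf_{n\to\infty}\frac{\log(t_{\rm mix}/n)}{\sqrt{\log n}}=2\sqrt{\kappa_2}<\min\Bigl\{3\sqrt{\kappa_2/2},\ 2\sqrt{\kappa_3}\Bigr\}\le\limsup_{n\to\infty}\frac{\log(t_{\rm mix}/n)}{\sqrt{\log n}}.
$$

*Proof.* The matrix $T$ has the same nonzero eigenvalues as an integral operator whose step kernel is uniformly within $\theta/n$ of $e^{-\theta|x-y|}$. Hence $\|T\|_p=e^{-\kappa_p}+O(1/n)$ uniformly in $p\ge2$, and Theorem 4.1(c) gives the formula.

The term indexed by $q=p^a$ is at least $2\sqrt{\kappa_p\log n}\ge2\sqrt{\kappa_2\log n}$. Along $\log n=\kappa_24^j+o(1)$, the choice $q=2^j$ attains this bound asymptotically. Along $\log n=2\kappa_24^j+o(1)$, the best power of two gives $(3\sqrt{\kappa_2/2}+o(1))\sqrt{\log n}$, while every odd prime power gives at least $2\sqrt{\kappa_3\log n}$. $\square$

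### 5.3 $L^s$ Mallows

**Corollary 5.2.** *For the $L^s$ model at $\beta=\theta/n^s$, with $s>0$ fixed, $t_{\rm rel}=n\Lambda_n(H)(\log n)^{O(1)}$. Both $t_{\rm rel}$ and $t_{\rm mix}$ are $n\exp(\Theta(\sqrt{\log n}))$. For $s=1$, moreover, $t_{\rm mix}/t_{\rm rel}\ge\exp(c\sqrt{\log n})$.*

*Proof.* Let $i\le n/4$, $j\ge3n/4$ and $\eta=\theta(2^{-s}-4^{-s})$. The difference $V_{ja}-V_{ia}$ is at least $\eta$ for $a\le n/4$, and at most $-\eta$ for $a\ge3n/4$. It equals $\log(G_{ia}/G_{ja})$ up to a term independent of $a$. So $|\log(G_{ia}/G_{ja})|\ge\eta$ throughout one of these two ranges. By (4),
$$
1-nH_{ij}=\frac12\sum_a\bigl(\sqrt{G_{ia}}-\sqrt{G_{ja}}\bigr)^2\ge c.
$$
Thus $\|H\|_2\le1-c$. The first two claims follow from Theorem 4.1(a),(b) and the standard bound $t_{\rm mix}\ge(t_{\rm rel}-1)\log2$.

For $s=1$, the triangle inequality gives $G_{ja}\ge(x_j/x_i)e^{-V_{ij}}G_{ia}$ for all $i,j,a$. Labeling each pair so that $x_j\ge x_i$ yields $nH_{ij}\ge e^{-V_{ij}/2}$. Comparing traces, we get
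$$
\|H\|_p\ge e^{-\kappa_p(\theta/2)}-O(1/n).
$$
The kernel $e^{-\theta|x-y|}$ decreases strictly in $\theta$ off the diagonal. Hence $\kappa_p(\theta)-\kappa_p(\theta/2)$ is positive for each prime. Its limit as $p\to\infty$ is $\log(\lambda_1(\theta/2)/\lambda_1(\theta))$, which is positive by the Perron–Frobenius theorem.

Therefore $\|H\|_p\ge e^c\|T\|_p$ for all primes $p$. Evaluating at the minimizer for $T$ gives $\Lambda_n(H)\le e^{-c\sqrt{\log n}}\Lambda_n(T)$. $\square$

### 5.4 Discussion

Completing the orbit reduces the mixing time for uniform directions from exponential to $n^{1+o(1)}$, at polynomial cost. It does not make these directions better than local ones. Theorem 3.3 and (8) show that the transposition heat bath mixes in $O(n\log^2n)$ steps, as does every shiftable kernel of [7]. Up to logarithms, $\Lambda_n$ is the price of waiting for a uniform direction to supply a local move. The results are asymptotic, and the logarithmic factors can hide the oscillation in Corollary 5.1 at practical values of $n$.

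## 6 Beyond Bounded Additive Energies

**Other energies.** The Kendall, Cayley and Ulam distances are not additive, so neither Algorithm 1 nor Section 3 applies to them. For $L^2$ we have determined the relaxation time up to logarithms, but only the order of $\log(t_{\rm mix}/n)$. The missing step is to identify the initial states with the lowest acceptance probability. For a metric cost, the triangle inequality shows that the identity is one of them.

**Open directions.** The formula for $\Lambda_n$ still makes sense when $\theta$ grows with $n$, but our proofs need bounded costs, and we do not know whether it remains valid. It is also open whether the $L^1$ chain has a total variation cutoff. The separation of $t_{\rm mix}$ from $t_{\rm rel}$ in Corollary 5.2 verifies the usual necessary condition.
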